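# The Sample Complexity of Causal Resource Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shetty, Poolla and Varaiya compare the costs of covering a known set $E$ of demand signals over $T$ periods with and without foresight. We ask what causality costs in *data* when $E$ is known only through samples. With foresight, $N/\epsilon$ samples suffice to size $N$ resources at failure probability $\epsilon$. Without foresight, we show that a finite, distribution-free sample still suffices, and that no more than the optimal causal cost of $E$ need be spent. This follows from an exact linear program for the causal problem. However, for two resources and small $\epsilon$, the worst-case sample size is $2^{2^{\Theta(T)}}/\epsilon$, even when the price of causality is 1. A relative cost margin $\delta$ changes this to order $\delta^{-(T-1)/2}/\epsilon$ for symmetric resources and fixed $T$. Inflating the convex hull of the data attains this rate, and no method improves it. For two batteries of duration at most $\tau$, the worst-case sample size is exponential in $\min\{T,\tau/\delta\}$, up to a factor $T^2$.

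## I. Introduction

Reserves are bought before the signal they must follow is known. In the model of Li, Shetty, Poolla and Varaiya [1], the signal lies in a polytope $E$, and each resource is a polytope of output sequences. Covering $E$ costs $J^*$ if an oracle announces the signal, and $J^{**}$ if the signal must be allocated as it arrives. The ratio $J^{**}/J^*$ is the price of causality.

In practice an operator has a record of past signals rather than a set $E$. The case study in [1] takes the convex hull of 10,000 regulation signals. The hull contains only 76% of the validation data, and inflating it by 1% raises this figure to 93%. Inflation, however, means buying more reserves.

Is the inflation necessary, and how much data does causal procurement need? With an oracle, only the quantities to buy must be learned. A causal operator must also learn a dispatch policy, and that policy must work on histories it has never seen.

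### A. Our Contribution

We count the samples needed to serve a new signal with probability $1-\epsilon$ at cost at most $(1+\delta)J^{**}$. The policy class and the distribution on $E$ are unrestricted.

- We give an exact linear program for $J^{**}$ whose variables do not depend on $E$. Hence a finite sample suffices at $\delta=0$.
- The resulting sample size is doubly exponential in $T$. We prove that this is unavoidable for two resources described by $O(T)$ inequalities.
- For $\delta>0$, we show that the inflated hull has the optimal worst-case dependence on $\delta$ and $\epsilon$.
- For two batteries, we determine the exponent of the sample size up to constant factors.
- For the generators of the case study in [1], we show that 10,000 independent samples give failure probability at most 0.64% with no inflation.

### B. Related Work

The scenario approach bounds the failure probability of a sampled convex program by its number of variables divided by the sample size [2]. It applies to two-stage problems, including storage planning [3], and settles the oracle case. For multistage problems, Bertsimas *et al.* prove asymptotic optimality of a data-driven method [4], and Gao *et al.* obtain nonparametric rates under Lipschitz transition kernels [5]. These two works concern expected cost, whereas we require feasibility at a given capacity cost. Estimates of the mass outside a random convex hull, such as [6], assume a bounded density. We assume no density.

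Zhen *et al.* apply Fourier–Motzkin elimination to adjustable robust optimization [7]. Our linear program starts from the same elimination. The added step is a family of affine functions, indexed by elimination paths, that handles any dependence across periods within a convex set.

Nearest to our question are [8] and [9]. Vayanos *et al.* sample constraints after fixing a family of decision rules [8]. Their policies can be deployed, but optimality is reached only as the family and the sample grow. Maggioni *et al.* avoid decision rules and obtain a sample size independent of the horizon [9]. Their guarantee is that feasible recourse *exists* along a new path, and no policy is returned for that path. We obtain a deployable policy at the unrestricted optimal cost, and show that a horizon-free bound is then impossible. We know of no earlier result of either kind.

Section II states the problem. Sections III and IV treat procurement without and with a margin. Section V studies batteries and generators, and Section VI concludes. Proofs are in the Appendix, where borrowed techniques are credited.

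### C. Notation

We write $[n]=\{1,\dots,n\}$ and $e^{1:t}=(e^1,\dots,e^t)$. Superscripts on signals denote time. The symbol $\oplus$ is the Minkowski sum, and $\|\cdot\|$ is the Euclidean norm. A set $S$ is symmetric if $S=-S$. Polytopes are bounded.

## II. Procurement from Data

### A. Problem Setup

A *catalog* consists of $N\ge2$ unit resources $S_i=\{s\in\mathbb R^T: A_is\le B_i\}$ with prices $\pi_i>0$. Let $m$ be the total number of inequalities. We keep the assumptions of [1].

**Assumption 1.** Each $S_i$ is a polytope with $0$ in its interior, and $E$ is a polytope.

A *causal policy* $\gamma=(\phi_1,\dots,\phi_N)$ consists of maps $\phi_i:\mathbb R^T\to\mathbb R^T$ such that $\sum_i\phi_i(e)=e$ and $\phi_i^t(e)$ depends only on $e^{1:t}$. Given an asset mix $\alpha\ge0$, the pair $(\alpha,\gamma)$ *serves* $e$ if $\phi_i(e)\in\alpha_iS_i$ for all $i$. The mix *causally covers* $E$ if one policy serves every $e\in E$.

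Let $J^{**}(E)$ be the least cost $\pi\cdot\alpha$ of such a mix. Let $J^*(E)$ be the least cost subject to $E\subseteq\bigoplus_i\alpha_iS_i$.

The operator knows the catalog but not $E$. Signals $e_1,\dots,e_{n+1}$ are drawn independently from an unknown distribution on $E$. A *procedure*, possibly randomized, maps $e_1,\dots,e_n$ to a pair $(\alpha,\gamma)$.

**Definition 1.** The *risk* of a procedure at margin $\delta\ge0$ is
$$\Pr\big[\pi\cdot\alpha>(1+\delta)J^{**}(E)\ \text{ or }\ (\alpha,\gamma)\text{ does not serve }e_{n+1}\big].$$
The *sample complexity* $n^{**}(\delta,\epsilon)$ is the least $n$ at which some procedure has risk at most $\epsilon$ for every $E$ and every distribution on $E$.

The probability is over both the data and the new signal. All procedures constructed below meet the cost bound with certainty.

### B. The Oracle Case

We use the following result of Calafiore and Campi [2].

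**Lemma 1.** *Let $X(e)\subseteq\mathbb R^d$, $e\in E$, be polyhedra. Suppose a linear cost attains its minimum on every intersection of finitely many of them. Let $x_n$ be the minimizer of least norm on $\bigcap_{j\le n}X(e_j)$. Then $\Pr[x_n\notin X(e_{n+1})]\le d/(n+1)$.*

Take $X(e)=\{\alpha\ge0:e\in\bigoplus_i\alpha_iS_i\}$. The resulting mix costs at most $J^*(E)$, and an oracle can allocate the new signal except with probability at most $N/(n+1)$. Thus $N/\epsilon$ samples suffice for every horizon.

## III. Causal Procurement without a Margin

### A. An Exact Linear Program

Put $z^t=(s_1^t,\dots,s_{N-1}^t)$ and substitute $s_N=e-\sum_{i<N}s_i$. The resource constraints become
$$a_\rho\cdot z\le b_\rho(\alpha,e),\qquad \rho\in R_T,\tag{1}$$
where $|R_T|=m$ and each $b_\rho$ is linear.

We eliminate $z^T,\dots,z^1$ in turn. Given $R_t$, let $R_{t-1}$ contain one generator $\mu$ of each extreme ray of the cone
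$$\Big\{\mu\in\mathbb R_+^{R_t}:\ \textstyle\sum_\rho\mu_\rho a_\rho\text{ has zero coefficients on }z^t\Big\}.$$
Set $a_\mu=\sum_\rho\mu_\rho a_\rho$. This row involves only $z^{1:t-1}$.

A *path of length $t$* is a sequence $p=(\rho_0,\dots,\rho_t)$ with $\rho_u\in R_u$, in which each entry lies in the support of its predecessor. Attach to it a function $g_p$ as follows:

- If $t=0$, then $g_p=0$.
- If $0<t<T$, then $g_p$ is an affine function of $e^{1:t}$ with free coefficients.
- If $t=T$, then $g_p(e)=b_{\rho_T}(\alpha,e)$.

For each path $p$ of length less than $T$, with last entry $\mu$, consider the inequality
$$g_p(e)\le\sum_{\rho\in\operatorname{supp}\mu}\mu_\rho\,g_{(p,\rho)}(e).\tag{2}$$
It is linear in $(\alpha,g)$ for fixed $e$, and affine in $e$ for fixed $(\alpha,g)$.

**Theorem 1.** *System (2) has at most $F=N^Tm^{N^T}$ inequalities and at most $N+TF$ variables. Moreover:*

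*(a) For any $\alpha\ge0$ and any $g$, the mix $\alpha$ causally covers the set of all $e$ satisfying (2).*

*(b) If $\alpha$ causally covers a polytope $E$, then some $g$ satisfies (2) throughout $E$.*

*Hence $J^{**}(\operatorname{conv}\{e_1,\dots,e_n\})$ is the value of the linear program*
$$\min_{\alpha\ge0,\ g}\ \pi\cdot\alpha\quad\text{subject to (2) at }e=e_1,\dots,e_n.\tag{3}$$

Geometrically, every causally covered polytope lies in a polyhedron with at most $F$ facets that the same mix covers. This enlargement is free. Since the hull of the data lies in $E$, the value of (3) is at most $J^{**}(E)$. Lemma 1 then gives the following.

**Corollary 1.** *For every catalog, $n^{**}(0,\epsilon)\le(N+TF)/\epsilon$.*

This holds even if the hull of the data has probability zero, as it does for the uniform distribution on a sphere.

### B. A Doubly Exponential Lower Bound

For $N=2$ and $m=O(T)$, Corollary 1 gives $2^{2^{O(T)}}/\epsilon$. No procedure avoids this growth.

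**Theorem 2.** *Let $k\ge1$ and $T\ge7k+7$. There are two symmetric resources, described by $O(T)$ inequalities with integer coefficients in $[-4,4]$, such that*
$$n^{**}(0,\epsilon)\ge\frac{2^{2^k-k-7}}{\epsilon}\qquad\text{for all }\epsilon\le\frac{2^{-k}}{24}.$$
*The bound persists if the operator is told that $J^{**}(E)=J^*(E)=2$.*

A price of causality equal to 1 therefore does not mean that causality is harmless. A policy that costs nothing extra may exist and still be impossible to learn from any realistic record.

## IV. Causal Procurement with a Margin

We now analyze inflation of the hull, with a specific choice of center. Choose $\omega\ge1$ with $-S_i\subseteq\omega S_i$ for all $i$. For symmetric resources, $\omega=1$.

Let $H$ be the hull of the data. Among simplices with vertices in the data, take one of largest volume in the affine hull of $H$, breaking ties by a fixed order on vertex sets. Let $o$ be its barycenter. The *inflated hull procedure* solves the causal procurement problem for
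$$\widehat E=o+\Big(1+\frac{\delta}{1+\omega}\Big)(H-o).$$

**Theorem 3.** *Let $T\ge2$ and $0<\delta\le1/60$.*

*(a) For every catalog, the inflated hull procedure has risk at most $c_T(\omega/\delta)^{(T-1)/2}/(n+1)$, where $c_T$ depends only on $T$.*

*(b) There are two symmetric resources such that, for all $\epsilon\le1/48$,*
$$n^{**}(\delta,\epsilon)\ge\frac{(192\,\delta)^{-(T-1)/2}}{48\,\epsilon}.$$

For fixed $T$, the worst case over symmetric catalogs is thus of order $\delta^{-(T-1)/2}/\epsilon$. The catalog in (b) depends on $\delta$, as Corollary 1 requires.

## V. Special Cases

### A. Electricity Storage

As in [1], battery $i$ has rate $r_i$, capacity $C_i$ and initial charge fraction $\theta_i$. Its outputs satisfy
$$|s^t|\le r_i,\qquad 0\le\theta_iC_i+\textstyle\sum_{u\le t}s^u\le C_i.$$
Its *duration* is $C_i/r_i$. Given a bound $\tau$ on durations, put $h=\min\{T,\tau/\delta\}$, with $h=T$ when $\delta=0$.

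**Theorem 4.** *(a) Any two batteries of duration at most $\tau$ satisfy $n^{**}(\delta,\epsilon)\le64\,T^2\,4^{h}/\epsilon$.*

*(b) Let $\tau\ge8$, $\delta\le1/60$, $h\ge512$ and $\epsilon\le1/24$. Some pair of batteries of duration at most $\tau$ satisfies*
$$n^{**}(\delta,\epsilon)\ge\frac{\exp(\lfloor h/128\rfloor/8)}{24\,\epsilon}.$$

*(c) Take two half-charged batteries with $r=(1,1)$, $C=(4,8)$ and $\pi=(2,3)$. If $k\ge1$, $T\ge4k+6$ and $5\delta(k+2)<1$, then*
$$n^{**}(\delta,\epsilon)\ge\frac{2^k-1}{6\epsilon}-2^k.$$

*Both lower bounds use only demand sets whose price of causality is 1.*

For example, consider a day of five-minute periods, a margin of 0.5% and a risk of 1%. Part (c) with $k=37$ shows that more than $2\times10^{12}$ samples are needed. With an oracle, 200 suffice.

**Remark 1.** Convexity of $E$ is essential to Corollary 1. For the batteries in (c), consider the signals $(y_j,-y_j,0,2\sigma_j,2\sigma_j,2\sigma_j)$, $j\in[M]$, with distinct $y_j\in[0,1]$ and arbitrary signs $\sigma_j$. This finite set is covered at cost 5: split equally, except that battery 1 outputs $-\sigma_j$ in period 3. Serving both signs after one prefix requires $2\alpha_1\ge3(2-\alpha_2)$, that is, cost at least 6. Since $M$ is arbitrary, the argument of Lemma 3 below rules out any finite sample size for nonconvex sets when $\delta<1/5$ and $\epsilon<1/6$.

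A fixed margin removes the exponential dependence on the horizon for larger fleets too.

**Proposition 1.** *For $N$ batteries of duration at most $\tau$ and $\delta>0$, we have $n^{**}(\delta,\epsilon)\le c\,T^2/\epsilon$, where $c$ depends only on $N$ and $\lceil\tau/\delta\rceil$.*

### B. Energy Reserves

The case study in [1] has $T=6$ and two generators with $|s_i^t|\le5$. The slow generator also obeys $|s_1^t-s_1^{t-1}|\le3.5$. We start it at its nominal point, $s_1^0=0$.

**Proposition 2.** *For these generators and any prices, there is a procedure with risk at most $64/(n+1)$ at margin zero.*

With $n=10{,}000$, the risk is below 0.64%, and the cost is at most the causal cost of the uninflated hull. The guarantee assumes independent samples, which consecutive segments of a regulation signal need not be.

## VI. Conclusion

Causality has a price in data that is separate from its price in capacity. The optimal causal cost is always attainable from finitely many samples, but the number can be doubly exponential in the horizon, and exponential for two batteries. Inflating the hull is worst-case optimal, although particular resources allow much better methods.

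Some gaps remain. The constants in the exponents for Theorems 2 and 4 do not match those of the upper bounds. Theorem 2 requires a risk that is exponentially small in $T$, and we do not know whether the growth remains doubly exponential at a fixed risk.

## Appendix

### A: Proof of Lemma 1

We include the argument to cover the tie-breaking rule. Let $x$ be the solution for all $n+1$ signals. Let $Z$ be the convex set of points that have lower cost than $x$, or equal cost and smaller norm. Then $Z$ misses $\bigcap_jX(e_j)$, and this intersection is nonempty.

By Helly's theorem, $Z$ already misses the intersection of at most $d$ of the sets $X(e_j)$. Deleting any other signal leaves the solution equal to $x$, which satisfies the deleted constraint. Exchangeability of the signals gives the bound. ∎

### B: Proof of Theorem 1

**Lemma 2.** *On a polytope $Y$, let each $V_\rho$ be a maximum of finitely many affine functions. Let $\mu_\rho>0$, and let $g$ be affine with $g\le\sum_\rho\mu_\rho V_\rho$. Then there are affine functions $g_\rho\le V_\rho$ with $g\le\sum_\rho\mu_\rho g_\rho$ on $Y$.*

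*Proof.* Let $g_\rho$ range over convex combinations of the pieces of $V_\rho$. By hypothesis,
$$\min_{y\in Y}\ \max_{(g_\rho)}\Big[\sum_\rho\mu_\rho g_\rho(y)-g(y)\Big]\ge0.$$
The bracket is affine in each argument, so the minimax theorem exchanges the two operations. ∎

*Size.* The cone defining $R_{t-1}$ has $N-1$ equations. Each extreme ray thus has support of size at most $N$ and is determined by its support. Hence $|R_{t-1}|\le|R_t|^N$ and $|R_0|\le m^{N^T}$. There are at most $|R_0|(1+N+\dots+N^{T-1})\le F$ paths of length less than $T$. Each carries at most $T$ free coefficients.

*Elimination.* Fix $z^{1:t-1}$ and numbers $\beta_\rho$. By Farkas' lemma,
$$\exists z^t\ \forall\rho\in R_t:\ a_\rho\cdot z\le\beta_\rho\quad\Longleftrightarrow\quad\forall\mu\in R_{t-1}:\ a_\mu\cdot z\le\sum_\rho\mu_\rho\beta_\rho.\tag{4}$$

The system $a_\rho\cdot z\le0$, $\rho\in R_t$, forces $z^{1:t}=0$. For $t=T$ this holds because the resources are bounded, and (4) passes it to smaller $t$. By Stiemke's lemma, a strictly positive combination of the rows in $R_t$ vanishes. So each row of $R_t$ lies in the support of some row of $R_{t-1}$. Consequently every row is the last entry of some path.

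*Part (a).* For $\rho\in R_t$, let $f_\rho$ be the maximum of $g_p$ over paths ending at $\rho$. It depends only on $e^{1:t}$. At time $t$, the policy takes the $z^t$ of least norm such that
$$a_\rho\cdot z\le f_\rho(e)\quad\text{for all }\rho\in R_t.\tag{5}$$
If there is no such vector, it takes $z^t=0$. This policy is causal.

Suppose $e$ satisfies (2). Applying (2) to a maximizing path gives $f_\mu(e)\le\sum_\rho\mu_\rho f_\rho(e)$. At $t=0$, condition (5) reads $0\le0$. By (4), it can then be maintained at every step. At $t=T$ it is (1), so $e$ is served.

*Part (b).* Let $E_t$ be the projection of $E$ on its first $t$ coordinates. Put $V_\rho=b_\rho(\alpha,\cdot)$ for $\rho\in R_T$. For $\mu\in R_{t-1}$ and $y\in E_{t-1}$, put
$$V_\mu(y)=\min\Big\{\sum_\rho\mu_\rho V_\rho(y,u):(y,u)\in E_t\Big\}.$$
Each of these is a maximum of finitely many affine functions on its domain.

Let $z(e)$ be a policy that serves $E$. We claim that $a_\rho\cdot z(e)\le V_\rho(e^{1:t})$ for $\rho\in R_t$ and $e\in E$. For $t=T$ this is (1). To pass from $t$ to $t-1$, sum with weights $\mu$. The left side becomes $a_\mu\cdot z(e)$, which depends only on $e^{1:t-1}$. We may therefore minimize the right side over $e^t$. This proves the claim. In particular, $V_\mu\ge0$ for $\mu\in R_0$.

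We now construct $g_p$ in order of length, keeping $g_p\le V_\mu$ on $E$, where $\mu$ is the last entry of $p$. This holds at length zero. If it holds for $p$ of length $t-1$, then $g_p\le\sum_\rho\mu_\rho V_\rho$ on $E_t$. For $t=T$, this is (2). For $t<T$, Lemma 2 supplies functions $g_{(p,\rho)}\le V_\rho$ that satisfy (2).

Finally, (2) is affine in $e$, so it holds on a convex hull exactly when it holds at the generating points. ∎

### C: A Lemma for the Lower Bounds

We combine the sampling argument of [10] with the device, used in [1], of signals that share a prefix.

**Lemma 3.** *Let signals $e(j,\sigma,\kappa)$ be given for $j\in[M]$, $\sigma=\pm1$ and $\kappa\in[K]$, where $M\ge2$. Suppose there is a number $J$ such that:*

*(i) for every choice of signs $\sigma_1,\dots,\sigma_M$, the hull of all signals $e(j,\sigma_j,\kappa)$ has causal cost at most $J$;*

*(ii) for each $j$, no pair $(\alpha,\gamma)$ of cost at most $(1+\delta)J$ serves all $2K$ signals $e(j,\cdot,\cdot)$.*

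*Then $n^{**}(\delta,\epsilon)\ge(M-1)/(6K\epsilon)-M$. This is at least $M/(24K\epsilon)$ when $\epsilon\le1/(24K)$.*

*Proof.* Choose the signs independently and uniformly, and let $E$ be the hull in (i). Put $q=1/(n+M)$. Draw the signal $e(j,\sigma_j,\kappa)$ by giving each $j\ge2$ probability $q$, giving $j=1$ the rest, and taking $\kappa$ uniform.

With probability $(M-1)q(1-q)^n\ge(M-1)q/3$, the new signal has an index $j\ge2$ that is absent from the data. Condition on this index, on the data and their indices, and on the procedure's randomness. Then $(\alpha,\gamma)$ is fixed, while $(\sigma_j,\kappa)$ is uniform.

Either the cost exceeds $(1+\delta)J\ge(1+\delta)J^{**}(E)$, or the signal goes unserved with probability at least $1/(2K)$. Hence some choice of signs has risk at least $(M-1)/(6K(n+M))$. Rearranging gives the first bound, and $M-1\ge M/2$ gives the second. ∎

### D: Proof of Theorem 2

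We use the sawtooth description of a parabola [11] and check it by repeated halving [12]. Halving of this kind also underlies lower bounds for quantifier elimination [13]. Here it must be done with convex constraints alone.

*Step 1: a polygon.* Let $Q$ be the set of pairs $((x,y),(x',y'))\in[0,1]^2\times[0,1]^2$ with
$$x'\le2x,\qquad x'\le2-2x,\qquad4y\le x'+y'.$$
Let $Q^\ell$ be the set of pairs joined by a chain of $\ell$ links in $Q$. It is convex. Put $L=2^k$, $\eta=2^{1-L}$ and $G=\{u:(u,0)\in Q^L\}$.

Let $f(x)=x(1-x)$, and let $\hat f$ be its piecewise linear interpolant at the multiples of $\eta$. For $x\in[0,1]$, we claim that
$$0\le y\le\hat f(x)\ \Longrightarrow\ (x,y)\in G\ \Longrightarrow\ y\le f(x).\tag{6}$$
With $\psi(x)=\min\{2x,2-2x\}$, we have $4f(x)=\psi(x)+f(\psi(x))$. Also, $x'+f(x')$ is increasing on $[0,1]$. So along a link, $y'\le f(x')$ implies $y\le f(x)$. This gives the second implication.

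Next, $L$ applications of $\psi$ send each multiple $x$ of $\eta$ to 0. Hence $(x,f(x))\in G$ at these points. Since $G$ is convex and $y$ may be lowered to any nonnegative value, the first implication follows.

*Step 2: a game.* All variables are required to lie in $[0,1]$. The order of play is:

1. Inputs $x,y$ arrive. The operator chooses $z$. Then an input $b$ arrives.
2. The operator chooses $y_0\ge y+|z-b|$. Set $u_0=(x,y_0)$ and $v_0=(0,0)$.
3. For $i=1,\dots,k$, the operator chooses $w_i\in[0,1]^2$, an input $\lambda_i$ arrives, and the operator chooses $(u_i,v_i)$ with
$$\|(u_i,v_i)-(u_{i-1},w_i)\|_\infty\le\lambda_i,\qquad\|(u_i,v_i)-(w_i,v_{i-1})\|_\infty\le1-\lambda_i.$$
4. Finally, $(u_k,v_k)\in Q$ is required.

There are $7k+5$ scalar variables. The rules are $O(k)$ affine inequalities $\Phi_r\ge0$. Their coefficients are integers in $[-4,4]$, and $\Phi_r\le2$ on the unit cube.

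If $u_0\in G$, the operator can obey the rules for all $\lambda\in[0,1]^k$ by keeping $(u_i,v_i)\in Q^{L/2^i}$. It takes $w_i$ to be the middle point of a chain from $u_{i-1}$ to $v_{i-1}$, and sets
$$(u_i,v_i)=(1-\lambda_i)(u_{i-1},w_i)+\lambda_i(w_i,v_{i-1}).$$
Convexity preserves the invariant.

Conversely, suppose a causal strategy obeys the rules for all $\lambda\in\{0,1\}^k$. The inputs $\lambda_i=0$ and $\lambda_i=1$ force the pairs $(u_{i-1},w_i)$ and $(w_i,v_{i-1})$, with the same $w_i$. Backward induction gives $(u_i,v_i)\in Q^{L/2^i}$, and so $u_0\in G$.

*Step 3: two resources.* Give each variable one period, in order of play, starting at period 3. Period 2 is an additional input, always equal to 1. Any remaining periods hold dummy decisions. A signal has $e^1=2$, carries the inputs in the input periods, and is zero in the decision periods.

Turn $\Phi_r$ into a linear form on $\mathbb R^T$ by multiplying its constant term by $s^2$. Set $\pi=(1,1)$ and
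$$S_1=\{s:\|s\|_\infty\le1,\ |s^1-\Phi_r(s)|\le1\text{ for all }r\},$$
$$S_2=\{s:\|s\|_\infty\le1,\ |s^1|+|s^t|\le1\text{ for all input periods }t\}.$$
These sets are symmetric and satisfy Assumption 1.

A play that obeys the rules gives an allocation for $\alpha=(1,1)$. Let $s_1^1=1$, let the rest of $s_1$ record the play, and put $s_2=e-s_1$.

Conversely, $e^1=2$ forces $\alpha_1+\alpha_2\ge2$. At cost 2 it forces $s_i^1=\alpha_i$. Then $s_2$ vanishes in the input periods, and $\Phi_r(s_1)\ge0$ for all $r$. So $s_1$ records a play that obeys the rules.

*Step 4: the signals.* Let $x_1,\dots,x_M$ be the multiples of $2\eta$ in $[0,1]$, so $M=2^{L-2}+1$. The signal $e(j,\sigma,\kappa)$ has inputs
$$x=x_j,\qquad y=f(x_j),\qquad b=\tfrac12+\tfrac14\sigma\eta^2,\qquad\lambda=\kappa\in\{0,1\}^k.$$
We verify Lemma 3 with $J=2$, $K=2^k$ and $\delta=0$.

For (ii), serving all $\kappa$ implies $y+|z-b|\le f(x)=y$, by Step 2 and (6). Thus $z=b$. Since $z$ is chosen before $b$ arrives, this cannot hold for both signs.

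For (i), take a point of the hull with total weight $a_j$ on index $j$. Then $x=\sum_ja_jx_j$ and $y=f(x)-\nu$, where $\nu=\sum_ja_j(x_j-x)^2$. Let $x_{j^*}$ be the grid point nearest to $x$, with ties broken by index, and let $\zeta=|x-x_{j^*}|\le\eta$.

Let $x_-\le x\le x_+$ be consecutive grid points. Since $(x_j-x_-)(x_j-x_+)\ge0$ for all $j$,
$$\nu\ge\zeta(2\eta-\zeta)\ge2\zeta(\eta-\zeta)=2\big(f(x)-\hat f(x)\big).$$
Every other grid point is at least $\eta$ from $x$, so also $\nu\ge\eta^2(1-a_{j^*})$.

The operator chooses $z=\frac12+\frac14\sigma_{j^*}\eta^2$, which depends only on $x$. Then $|z-b|\le\frac12\eta^2(1-a_{j^*})\le\nu/2$. Hence
$$y_0:=y+|z-b|\le f(x)-\nu/2\le\hat f(x).$$
By (6), $u_0\in G$, and the signal is served.

Thus $J^*=J^{**}=2$ for each hull. Lemma 3 gives $n^{**}(0,\epsilon)\ge2^{L-2}/(24\cdot2^k\epsilon)$, which implies the stated bound. ∎

### E: Proof of Theorem 3

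*Part (a).* Put $\eta=\delta/(1+\omega)$, and let $\alpha$ and $(\phi_i)$ be optimal for $H$. The causal policy
$$e\mapsto(1+\eta)\,\phi_i\Big(\frac{e+\eta o}{1+\eta}\Big)-\eta\,\phi_i(o)$$
maps $\widehat E$ into $(1+\eta+\eta\omega)\alpha_iS_i$. Hence $J^{**}(\widehat E)\le(1+\delta)J^{**}(E)$.

Now consider all $n+1$ signals. Call $j$ *missed* if $e_j$ lies outside the set $\widehat E$ built from the others. By exchangeability, it suffices to bound the number of missed indices by $c_T(\omega/\delta)^{(T-1)/2}$.

Let $D\le T$ be the affine dimension of the signals. We may assume $D\ge1$. Set aside $D+1$ indices that form the chosen simplex. Deleting any other index leaves this simplex unchanged.

By maximality of the volume, every signal has barycentric coordinates in $[-1,1]$. Use these coordinates, move $o$ to the origin, and divide by $\sqrt{D+1}$. All signals now lie in the $D$-dimensional unit ball $\mathbb B$, and the simplex contains $(T+1)^{-3/2}\mathbb B$.

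A missed signal that was not set aside is therefore farther than $\xi=\eta(T+1)^{-3/2}$ from the hull of the others. So there is a unit vector $w_j$ with $w_j\cdot(e_j-e_i)>\xi$ for all $i\ne j$. Following Dudley [14], put $q_j=e_j+w_j$. For two such indices,
$$\|q_j-q_i\|^2\ge4(w_j-w_i)\cdot(e_j-e_i)>8\xi.$$

Each $q_j$ lies on the boundary of $W=\operatorname{conv}\{e_1,\dots,e_{n+1}\}\oplus\mathbb B$, and $\mathbb B\subseteq W\subseteq2\mathbb B$. The open balls of radius $\beta=\sqrt{2\xi}<1$ about the $q_j$ are disjoint and lie in $(1+\beta)W\setminus(1-\beta)W$. This shell has volume at most $\beta D4^D\operatorname{vol}\mathbb B$.

Thus at most $T+1+T4^T(2\xi)^{-(T-1)/2}$ indices are missed, which is of the required form.

*Part (b).* Write $e=(p,y)$ with $p\in\mathbb R^{T-1}$, and let $u$ be the last coordinate vector of $\mathbb R^{T-1}$. Define the symmetric convex bodies
$$W_1=\{(p,y):\|p\|^2+|y-u\cdot p|\le1\},\qquad W_2=\{(p,y):\|p\|^2+|y+u\cdot p|\le1\}.$$
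Choose symmetric polytopes with $W_i\subseteq S_i\subseteq(1+\delta)W_i$, and let $\pi=(1,1)$.

Suppose $\beta_1W_1$ and $\beta_2W_2$ have received feasible prefixes with $p_1+p_2=p$. The final values $y$ that they can deliver form an interval with
$$\text{center }u\cdot(p_1-p_2)\quad\text{and half-length }\sum_i\Big(\beta_i-\frac{\|p_i\|^2}{\beta_i}\Big).\tag{7}$$

Put $c=12\delta$, $\Delta=4\sqrt c<2$ and $R(p)=2-\|p\|^2/2$. Take a largest set of points $q_1,\dots,q_M$ in the unit ball of $\mathbb R^{T-1}$ at mutual distance at least $\Delta$. Then $M\ge2$, and comparing volumes gives $M\ge\Delta^{-(T-1)}=(192\delta)^{-(T-1)/2}$. Set
$$e(j,\sigma,\kappa)=\big(q_j,\ \sigma c+\kappa R(q_j)\big),\qquad\kappa=\pm1.$$
We verify Lemma 3 with $K=2$ and $J=2(1+\delta)$.

For (i), let $(p,y)$ be a point of the hull with weights $a_j$. Let $q_{j^*}$ be nearest to $p$. Then $\nu=\sum_ja_j\|q_j-p\|^2\ge(1-a_{j^*})\Delta^2/4$, and so
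$$|y-c\sigma_{j^*}|\le2c(1-a_{j^*})+R(p)-\nu/2\le R(p).$$
Buy $1+\delta$ units of each resource, and allocate $p_{1,2}=(p\pm c\sigma_{j^*}u)/2$. This is causal, because $j^*$ is first used in period $T-1$. Both prefixes have norm at most 1, so they are feasible. The interval (7) has center $c\sigma_{j^*}$ and half-length at least $R(p)+2\delta-c^2/2\ge R(p)$. It therefore contains $y$.

For (ii), consider a mix of cost at most $(1+\delta)J$. Since $2(1+\delta)^3<2+8\delta$, its resources lie in bodies $\beta_iW_i$ with $\beta_i>0$ and $\beta_1+\beta_2=2+8\delta$. By the Cauchy–Schwarz inequality, the half-length in (7) after the prefix $q_j$ is at most
$$2+8\delta-\frac{\|q_j\|^2}{2+8\delta}\le R(q_j)+10\delta.$$
Serving all four signals requires half-length $R(q_j)+12\delta$. Lemma 3 now gives the bound. ∎

### F: Proof of Theorem 4

*Part (a).* Let $x^t$ be the cumulative output of battery 1, with $x^0=0$, and let $Y^t=\sum_{v\le t}e^v$. The allocation is feasible exactly when
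$$l_t\le x^t\le u_t,\qquad p_t\le x^t-x^{t-1}\le q_t\qquad(t\in[T]),\tag{8}$$
where
$$\begin{aligned}
l_t&=\max\{-\alpha_1\theta_1C_1,\ Y^t-\alpha_2(1-\theta_2)C_2\},& p_t&=\max\{-\alpha_1r_1,\ e^t-\alpha_2r_2\},\\
u_t&=\min\{\alpha_1(1-\theta_1)C_1,\ Y^t+\alpha_2\theta_2C_2\},& q_t&=\min\{\alpha_1r_1,\ e^t+\alpha_2r_2\}.
\end{aligned}$$
For $0\le j\le T-t$, define
$$L_{t,j}=l_{t+j}-\sum_{v=t+1}^{t+j}q_v,\qquad U_{t,j}=u_{t+j}-\sum_{v=t+1}^{t+j}p_v.$$
Put $L_t=\max_jL_{t,j}$ and $U_t=\min_jU_{t,j}$. Every solution of (8) has $L_t\le x^t\le U_t$.

**Lemma 4.** *Suppose a system of the form (8) is solvable, and targets $y_t\in[L_t,U_t]$ are given. Let $x^t$ be the point of $[x^{t-1}+p_t,\,x^{t-1}+q_t]$ nearest to $y_t$. Then $x$ solves the system.*

*Proof.* Solvability gives $p_t\le q_t$. If $x^{t-1}+q_t\ge L_t$ and $x^{t-1}+p_t\le U_t$, then $x^t\in[L_t,U_t]\subseteq[l_t,u_t]$. These two conditions hold at $t=1$ by solvability. They pass to $t+1$ because $L_t\ge L_{t+1}-q_{t+1}$ and $U_t\le U_{t+1}-p_{t+1}$. ∎

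It remains to learn causal targets. Let $k=\lceil h\rceil$. For $t<T$, expand the $L_{t,j}$ with $1\le j\le\min\{k,T-t\}$ as maxima of linear forms in $(\alpha,e)$. Call the set of these forms $\mathcal L_t$. Define $\mathcal U_t$ likewise from the minima $U_{t,j}$. Each set has fewer than $2^{k+2}$ elements.

For each $t<T$, $\lambda\in\mathcal L_t$ and $\mu\in\mathcal U_t$, introduce an affine function $g_{t\lambda\mu}$ of $e^{1:t}$. Let $X(e)$ be the polyhedron of $(\alpha,g)$ such that $\alpha\ge0$, system (8) is solvable, and
$$\lambda(\alpha,e)\le g_{t\lambda\mu}(e^{1:t})\le\mu(\alpha,e)\quad\text{for all }t,\lambda,\mu.\tag{9}$$
There are at most $4^{k+2}T^2\le64T^24^h$ variables. The procedure minimizes $\pi\cdot\alpha$ over $\bigcap_{j\le n}X(e_j)$ and buys $(1+\delta)\alpha$.

We first bound the cost. Suppose $\alpha$ causally covers $E$. If $e,e'\in E$ share their first $t$ entries, they lead to the same $x^t$, so $\lambda(\alpha,e)\le\mu(\alpha,e')$. Let $V_1$ and $V_2$ be the minima of $\mu$ and $-\lambda$ over signals of $E$ with a given prefix. Then $V_1+V_2\ge0$. Lemma 2 gives affine functions of the prefix with $\lambda\le-g_2\le g_1\le\mu$ on $E$. So (9) can be met throughout $E$, and the minimum is at most $J^{**}(E)$.

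Next, let $(\alpha,g)\in X(e)$, and let $\bar x$ solve (8). Let $y_t$ be the point of $[l_t,u_t]$ nearest to $\max_\lambda\min_\mu g_{t\lambda\mu}(e^{1:t})$, and let $y_T=l_T$. These targets are causal. Both the max–min and $\bar x^t$ lie above every $\lambda$ and below every $\mu$, and $y_t$ lies between them. Hence
$$L_{t,j}\le y_t\le U_{t,j}\qquad\text{for }0\le j\le\min\{k,T-t\}.$$
If $k=T$, Lemma 4 shows that $e$ is served.

Otherwise $k\ge\tau/\delta$. Widen each interval $[p_t,q_t]$ by $\eta=\delta\min_i\alpha_ir_i$ on both sides. Solutions of the widened system are feasible for $(1+\delta)\alpha$. Moreover,
$$u_t-l_t\le\min_i\alpha_iC_i\le\tau\min_i\alpha_ir_i\le k\eta.$$
For $j>k$, the widened lower bound satisfies $L_{t,j}-j\eta\le\bar x^t-k\eta\le l_t\le y_t$. The upper bound is symmetric. So Lemma 4 applies to the widened system, and $e$ is served. Lemma 1 completes part (a).

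*Parts (b) and (c).* Let $w,k$ be positive integers with
$$4k+4w+2\le T,\qquad5\delta(k+w+1)<w.\tag{10}$$
Take half-charged batteries with $r=(1,1)$, $C=(4w,8w)$ and $\pi=(2,3)$. Let $c_1,\dots,c_M\in\{\pm1\}^k$ have mutual Hamming distance at least $w$. For $c\in\mathbb R^k$, write $P(c)=(2c^1,-2c^1,\dots,2c^k,-2c^k)$. Define
$$e(j,\sigma)=\big(P(c_j),\ \underbrace{0,\dots,0}_{w},\ 2\sigma,-2\sigma,\ P(c_j),\ \underbrace{2\sigma,\dots,2\sigma}_{3w}\big),$$
padded with zeros.

The second copy of $P(c_j)$ occupies both batteries fully, so energy must be positioned before $\sigma$ is seen. In a mixture of signals the oscillations partly cancel, which leaves room to correct a wrong guess. We verify Lemma 3 with $J=5$ and $K=1$.

For (i), a point of the hull has the same form, with $\bar c=\sum_ja_jc_j$ and $\bar\sigma=\sum_ja_j\sigma_j$. Use $\alpha=(1,1)$ and $s_{1,2}^t=e^t/2\pm v^t$. The rate limits say $|v^t|\le1-|e^t|/2$.

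After the first block, compute the sign vector $\chi\in\{\pm1\}^k$ of $\bar c$ and a codeword $c_{j^*}$ nearest to $\chi$. During the $w$ idle periods, set $v^t=-\sigma_{j^*}$. The next period reveals $\bar\sigma$. During the second copy of $P(\bar c)$, move the cumulative sum of $v$ monotonically from $-w\sigma_{j^*}$ to $-w\bar\sigma$. Set $v^t=0$ at all other times.

The move is possible. Every codeword other than $c_{j^*}$ is at distance at least $w/2$ from $\chi$, so the available transfer is
$$2\sum_{l=1}^k(1-|\bar c^{\,l}|)=4\sum_ja_j\operatorname{dist}(c_j,\chi)\ge2w(1-a_{j^*})\ge w|\bar\sigma-\sigma_{j^*}|.$$

Before the last block, both cumulative outputs have magnitude at most $w+1\le2w$. In the last block, that of battery 1 moves from $-w\bar\sigma$ to $2w\bar\sigma$. That of battery 2 moves from $w\bar\sigma$ to $4w\bar\sigma$. So the hull is causally covered at cost 5.

Any mix that serves one signal $e(j,\sigma)$, even with foresight, has $\alpha_1+\alpha_2\ge2$ by the rate limits. It has $\alpha_1+2\alpha_2\ge3$ by the capacity limits. Adding these shows that $J^*=J^{**}=5$.

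For (ii), suppose a pair of cost at most $5(1+\delta)$ serves both $e(j,1)$ and $e(j,-1)$. The capacity inequality gives $\alpha_1+\alpha_2\le2+5\delta$. Let $x$ be the cumulative output of battery 1 after the idle periods. It is the same for both signals. Choose $\sigma$ with $\sigma x\ge0$.

We have $\sigma s_1^t\ge2-\alpha_2$ when $e^t=2\sigma$, and $\sigma s_1^t\ge-\alpha_1$ always. Each of the next $k+1$ pairs of periods therefore contributes at least $-5\delta$ to $\sigma\sum_ts_1^t$. At the end of the last block, the capacity of battery 1 gives
$$2w\alpha_1\ge3w(2-\alpha_2)-5\delta(k+1).$$
With the cost bound, this yields $5\delta(k+w+1)\ge w$, contradicting (10).

Part (c) is the case $w=1$, with all $2^k$ words.

For part (b), take $k=\lfloor h/128\rfloor\ge4$ and $w=\min\{\lfloor\tau/8\rfloor,\lfloor k/4\rfloor\}$. The durations are at most $\tau$, and $4k+4w+2\le6k\le T$. Also $5\delta(k+w+1)\le7.5\,\delta k$, while
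$$\lfloor\tau/8\rfloor>\tau/16\ge8\delta k,\qquad\lfloor k/4\rfloor>k/8\ge7.5\,\delta k.$$
So (10) holds. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $\exp(-k/8)$ of all words. Choosing codewords greedily gives $M\ge\exp(k/8)$, and Lemma 3 applies. ∎

### G: Proof of Proposition 1

We average over overlapping windows, as in [15]. Let $k=\lceil\tau/\delta\rceil$. For $1-k\le j\le T$, window $j$ consists of the periods $\{j,\dots,j+k\}\cap\{0,\dots,T\}$.

Its unknowns are cumulative output vectors $x_j^t\in\mathbb R^N$, each chosen after seeing $e^{1:t}$. The coordinates of $x_j^t$ must sum to $\sum_{v\le t}e^v$. The vectors must obey the capacity limits, and the rate limits within the window. If the window contains period 0, then $x_j^0=0$.

This is a bounded system of the form (1), with at most $k+1$ stages and $4N(k+1)$ rows. Its first stage may observe several entries of $e$ at once, which changes nothing in the proof of Theorem 1. Its system (2) has at most $c'T$ free coefficients, where $c'$ depends only on $N$ and $k$.

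Impose these systems for all windows at the data, with a common $\alpha$, and minimize the cost. A policy that serves $E$ solves every window, so the minimum is at most $J^{**}(E)$. By Lemma 1, all window policies succeed on the new signal except with probability at most $(N+c'T(T+k))/(n+1)$.

Dispatch the average $x^t=\frac1k\sum_{j=t-k+1}^{t}x_j^t$. It is causal and matches the signal. When all windows succeed, it obeys the capacity limits. Its increment is
$$x^t-x^{t-1}=\frac1k\sum_{j=t-k}^{t-1}\big(x_j^t-x_j^{t-1}\big)+\frac1k\big(x_t^t-x_{t-k}^t\big).$$
The $i$th coordinate has magnitude at most $\alpha_ir_i+\alpha_iC_i/k\le(1+\delta)\alpha_ir_i$. So the mix $(1+\delta)\alpha$ serves the signal. ∎

### H: Proof of Proposition 2

With $x^t=s_1^t$, the constraints take the form (8), where
$$l_t=\max\{-5\alpha_1,\ e^t-5\alpha_2\},\quad u_t=\min\{5\alpha_1,\ e^t+5\alpha_2\},\quad q_t=-p_t=3.5\alpha_1.$$
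If (8) is solvable and $j\ge3$, then $L_{t,j}\le5\alpha_1-10.5\alpha_1\le l_t$. For $j=1,2$, the piece $-5\alpha_1-3.5j\alpha_1$ of $L_{t,j}$ is also at most $l_t$. The upper bounds are symmetric.

The procedure in the proof of Theorem 4(a) therefore produces targets in $[L_t,U_t]$, with no widening, from the sets
$$\mathcal L_t=\{e^{t+j}-5\alpha_2-3.5j\alpha_1\},\qquad\mathcal U_t=\{e^{t+j}+5\alpha_2+3.5j\alpha_1\},$$
where $1\le j\le\min\{2,6-t\}$.

There are four affine functions for each $t\le4$, and one for $t=5$. Together with $\alpha$, the program has $2+4(2+3+4+5)+6=64$ variables. Its value is at most the causal cost of the hull of the data, by the same argument as before. Lemma 1 gives the bound. ∎
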